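# Sampling From Gaussian Markov Random Fields Is Harder Than Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Samplers for Gaussian Markov random fields (GMRFs) are often obtained by adding noise to a linear solver, and for a stationary graphical splitting the two converge at the same rate. We show that no such correspondence holds for general solvers, and we determine the worst-case loss under three measures of cost. We construct bounded-degree GMRFs whose means are computed exactly by two iterations with diagonal splittings. For one such model on a two-dimensional torus, every message-passing sampler needs a number of rounds proportional to the side of the torus, although non-adjacent variables are independent. In general, a solver that uses $R$ rounds yields a sampler that uses $\sqrt R\,\kappa^{1/4}$ rounds up to a logarithmic factor, where $\kappa$ is the condition number, and this is optimal. For a second model with $n$ variables, every non-stationary perturbation sampler using graphs of tree-width $w\ge1$ needs $\Omega(n/w)$ iterations, which is the largest possible order. Finally, a sampler that may multiply by both the information matrix and its exact inverse needs $\Theta(\kappa^{1/4}\log n)$ products when $n\ge\kappa$.**

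***Index Terms*—Gaussian Markov random fields, graphical splittings, linear solvers, lower bounds, message passing, sampling.**

## I. Introduction

A GAUSSIAN Markov random field (GMRF) is specified by a sparse information matrix $J\succ0$ and a potential vector $\mathbf h$. Inference asks for the mean $J^{-1}\mathbf h$ and the variances. Sampling asks for a random vector with this mean and with covariance $J^{-1}$. Because linear solvers are so well developed, a common way to design a sampler is to start from a solver.

This approach has worked repeatedly. Multigrid [2], over-relaxation and Chebyshev iteration [3] all have stochastic versions. A single solve produces a sample when a sparse factor of $J$ is given [4], and fast solvers for diagonally dominant systems have been turned into fast samplers [5]. Liu, Kosut and Willsky [1] proved that every convergent stationary graphical splitting gives a sampler with the same rate.

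Solvers can be much faster when the splitting changes between iterations [6], [7]. The non-stationary sampler of [1] requires each splitting to converge on its own, and its authors point out that results for inference therefore do not directly carry over. This leaves a basic question open. If a model has a fast solver, must it have a comparably fast sampler?

In this paper we show that the answer is no. We construct sparse models that a non-stationary solver finishes in two iterations, and we prove three separations.

1. *Communication rounds.* On an $L\times L$ torus, every sampler, linear or not, can require $\Omega(L)=\Omega(\kappa^{1/4})$ rounds (Theorem 2). When inference takes $R$ rounds, the worst-case cost of sampling is the geometric mean of $R$ and $\sqrt\kappa$, up to a logarithm (Corollary 5).
2. *Iterations on tractable graphs.* The sampler of [1] can require $\Omega(n)$ tree iterations. This holds even with arbitrary trees, arbitrary weights and free noise generation. For the same model, every approximate square-root factor of $J$ or $J^{-1}$ has $\Omega(n^2)$ nonzeros, although both matrices have $O(n)$ (Theorem 6).
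3. *Calls to a solver.* Given an exact solver as a subroutine, the cost of one sample is $\Theta(\kappa^{1/4}\log n)$ calls (Theorem 10).

The closest earlier lower bounds do not separate the two tasks. The distributed bounds of [8] come from correlations between distant nodes, which our two-iteration models do not have. The equivalence of local inference and local sampling in [9] assumes inference for all conditioned models as well. Finitely dependent fields that cannot be generated locally are known in discrete probability [10]; ours are also Gaussian and Markov. The $\Omega(\sqrt\kappa\log n)$ bound of [11], and the subsequent work [12], [13], concern access to $J$ alone, where solving is itself expensive. If all shifted inverses $(J+\lambda I)^{-1}$ are available, the dependence on $\kappa$ is logarithmic [14], [15]. Our upper bounds adapt the $\kappa^{1/4}$ rate of extended Krylov methods [16]. The models and the lower bounds are the main contribution.

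Two ideas come from other fields. The construction was suggested by Parimala's positive definite quadratic forms over $\mathbb R[x,y]$ that are invertible but not equivalent to constant forms [17], and by the related construction of instantons [18]. We use no result from either. Theorem 6 uses the balanced products of expanders that underlie good quantum codes [19]–[21], and Lemma 7 is a real-valued version of a lemma of Lin and Hsieh [20].

Section II fixes notation and Section III gives the construction. Sections IV, V and VI treat the three measures of cost, and Section VII concludes. Supporting proofs are in the Appendix.

## II. Background

### A. Splittings and Perturbation Sampling

We write $\Sigma=J^{-1}$ and denote the target distribution by $\mathcal N^{-1}(\mathbf h,J)$. The graph of a symmetric matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. The norm $\|\cdot\|$ is Euclidean or spectral, $\|f\|_J=(f^TJf)^{1/2}$, and $\|\cdot\|_{J\to J}$ is the induced matrix norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

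A sequence of symmetric splittings $J=J_{T_t}-K_t$ defines the solver

$$\boldsymbol\mu^{(t)}=J_{T_t}^{-1}\big(\mathbf h+K_t\boldsymbol\mu^{(t-1)}\big).\tag{1}$$

A splitting is *P-regular* if $J_{T_t}+K_t\succ0$, or equivalently $0\prec J_{T_t}^{-1}\prec2\Sigma$. If all splittings are P-regular, the sampler of [1] is

$$\mathbf x^{(t)}=J_{T_t}^{-1}\big(\mathbf h+K_t\mathbf x^{(t-1)}+\mathbf e^{(t)}\big),\tag{2}$$

with independent $\mathbf e^{(t)}\sim\mathcal N(0,J_{T_t}+K_t)$. Let $E_t=(I-J_{T_t}^{-1}J)\cdots(I-J_{T_1}^{-1}J)$. By [1, (21)–(22)], the error in the mean is multiplied by $E_t$, and the covariance satisfies

$$\Sigma^{(t)}-\Sigma=E_t(\Sigma^{(0)}-\Sigma)E_t^T.\tag{3}$$

### B. Message Passing

In an *$r$-round sampler*, each node holds an independent random seed. Its output is a measurable function of the seeds within distance $r$ in the graph of $J$. These functions may depend on all of $J$ and $\mathbf h$, so preprocessing, local computation and message length are unrestricted. Subtracting the mean lets us assume $\mathbf h=0$.

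A matrix has *range $R$* if its entries vanish between nodes at distance greater than $R$. An *$R$-round solver* is a matrix $M$ of range $R$ with $\|I-MJ\|_{J\to J}\le\frac12$.

### C. Standard Inequalities

*Efron–Stein [24]:* If $g$ is a function of independent blocks of variables and $g_i$ does not depend on block $i$, then $\operatorname{Var}g\le\sum_i\mathbb E(g-g_i)^2$.

*Gaussian Poincaré [24]:* If $F$ is Lipschitz and $\mathbf x\sim\mathcal N(0,\Sigma)$, then $\operatorname{Var}F(\mathbf x)\le\mathbb E\|\nabla F(\mathbf x)\|_\Sigma^2$.

*Gaussian matrices [25]:* For $p\le\nu$, all singular values of a $\nu\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt\nu$, with probability at least $1-2e^{-u^2/2}$.

*Chebyshev polynomials [26]:* For $0<a<b$ and $0<\epsilon\le\frac12$, some polynomial $p$ of degree $O(\sqrt{b/a}\log(1/\epsilon))$ satisfies $|1-\lambda p(\lambda)|\le\epsilon$ on $[a,b]$. Also, a polynomial of degree at most $d$ that is bounded in modulus by one at the points $\cos(j\pi/d)$, $0\le j\le d$, has modulus at most $e^{d\sqrt{2x}}$ at $-1-x$ for $x\ge0$.

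## III. Models Solved by Two Splittings

Let $D_1,D_2$ be commuting real skew-symmetric $m\times m$ matrices, and let $N$ be a positive integer. Put

$$\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

On $\mathbb R^2\otimes\mathbb R^m$, with tensor signs omitted, define

$$G=N(\sigma_1D_1-\sigma_2D_2),\qquad S=N(\sigma_1D_1+\sigma_2D_2),\qquad Y=I+S.$$

The matrices $G$ and $S$ are skew-symmetric, and both commute with $\Lambda=-N^2(D_1^2+D_2^2)\succeq0$. Since $\sigma_1\sigma_2=-\sigma_2\sigma_1$,

$$G^TG=GG^T=\Lambda,\qquad Y^TY=YY^T=I+\Lambda.\tag{4}$$

The model has $n=4m$ variables and information matrix

$$J=\begin{bmatrix}I+2\Lambda&-2GY^T\\-2YG^T&I+2\Lambda\end{bmatrix}.\tag{5}$$

Its graph has bounded degree whenever $D_1$ and $D_2$ have boundedly many nonzeros per row. Writing $(u;v)$ for a stacked vector, we also define

$$\eta=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad B=\begin{bmatrix}G\\Y\end{bmatrix},\qquad\mathcal H=\{(u;0):Gu=0\}.$$

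*Proposition 1:* The matrix (5) is positive definite and has the following properties.

a) $\Sigma=\eta J\eta$. Thus $\Sigma$ has the same graph, diagonal and norm as $J$, and $J+\Sigma=2\operatorname{diag}(I+2\Lambda,I+2\Lambda)$.

b) With $J_{T_1}=\eta$ and $J_{T_2}=-\eta$, iteration (1) gives $\boldsymbol\mu^{(2)}=J^{-1}\mathbf h$ from every starting point.

c) $JB=-\eta B$ and $B^TJB=I$. Every $b\in\mathcal H$ satisfies $B^Tb=0$ and $Jb=b$.

*Proof:* By (4), the Schur complement in (5) is
$$I+2\Lambda-4\Lambda(I+\Lambda)(I+2\Lambda)^{-1}=(I+2\Lambda)^{-1},$$
so $J\succ0$. Equation (4) also gives $B^T\eta B=-I$ and $J=\eta+2\eta BB^T\eta$. Part c) follows from these two identities. Moreover,
$$(\eta J)^2=I+4BB^T\eta+4B(B^T\eta B)B^T\eta=I,$$
which gives a). Finally, the error matrix in b) is $(I+\eta J)(I-\eta J)=0$. ■

Both splittings use the subgraph with no edges, and neither is P-regular. The variances can be read from the diagonal of $J$, so the whole inference problem is solved exactly.

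## IV. Sampling by Message Passing

In this section we apply the construction to a lattice. We first prove the lower bound and then match it.

### A. A Lower Bound on the Torus

Index the $m=L^2$ sites by $\mathbb Z_L^2$, and take the central differences
$$(D_j\psi)(v)=\tfrac12\big(\psi(v+\mathbf 1_j)-\psi(v-\mathbf 1_j)\big),$$
where $\mathbf 1_j$ is the $j$-th unit step. We call (5) the *torus model*. It has four variables per site. Distances between sites are measured in $\ell_\infty$, and $J$ and $\Sigma$ couple only sites at distance at most two. For $L\ge3$ we have $N^2\le\|\Lambda\|\le2N^2$, so $\kappa=\|J\|^2=\Theta(N^4)$.

We also allow a noisy measurement of every variable, which replaces $J$ by $J+\delta I$.

*Theorem 2:* Let $J$ be the torus model with $N\ge C$, and let $0\le\delta\le1$. The output of any $r$-round sampler with $r\le cN$ has total variation distance at least $1-CN^2/L^2$ from $\mathcal N^{-1}(\mathbf h,J+\delta I)$.

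Take $\delta=0$ and let $L$ be a large constant multiple of $N$. Inference then takes two iterations, while reaching total variation distance $0.99$ takes $\Omega(L)=\Omega(\kappa^{1/4})$ rounds.

The proof uses a linear statistic of constant variance that can be predicted very accurately from the variables outside any one small box. The Efron–Stein inequality rules out such a statistic for a locally generated field.

*Lemma 3:* Let $k$ be a sufficiently large integer, $N\ge k$, $\ell=\lfloor N/k\rfloor$, $W=kN$ and $L\ge5W$. There are a unit vector $b$, at most $Ck^4$ disjoint boxes of sites $Q_z$, and vectors $f_z$ with the following properties.

a) All these vectors are supported within distance $2W$ of the origin, and the boxes cover the $\ell$-neighborhood of the support of $b$.

b) $f_z=b$ on the $\ell$-neighborhood of $Q_z$.

c) $b^TJb=b^T\Sigma b\le2$ and $\sum_z\|f_z\|_\Sigma^2\le C/k^2$.

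*Proof of Theorem 2:* Let $\mathbf h=0$. Write $\pi$ for the target and $\pi'$ for the law of the output. The target covariance $\Sigma_\delta=(J+\delta I)^{-1}$ satisfies $\Sigma_\delta\preceq\Sigma$. By Cauchy–Schwarz,
$$b^T\Sigma_\delta b\ge\big(b^T(J+\delta I)b\big)^{-1}\ge\tfrac13.$$
Let $\theta$ clip a real number to $[-1,1]$, and put $\gamma=\frac12\mathbb E\,\theta(\xi/\sqrt3)^2$ for a standard Gaussian $\xi$. Fix an absolute constant $k$ for which the sum in Lemma 3c) is at most $\gamma$, and suppose that $2r\le\ell$. Define
$$g(\mathbf x)=\theta(b^T\mathbf x),\qquad g_z(\mathbf x)=\theta\big((b-f_z)^T\mathbf x\big).$$

Under the sampler, each output depends only on seeds at sites within distance $\ell$. Hence $g$ depends only on the seeds in the boxes, and $g_z$ does not depend on those in $Q_z$. The Efron–Stein inequality gives
$$\mathbb E_{\pi'}g^2-\sum_z\mathbb E_{\pi'}(g-g_z)^2\le(\mathbb E_{\pi'}g)^2\le|\mathbb E_{\pi'}g|.$$
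For a suitable choice of sign, the function
$$\Psi=g^2-\sum_z(g-g_z)^2\pm g$$
therefore has $\mathbb E_{\pi'}\Psi\le0$.

Under the target, $\mathbb E_\pi g=0$, $\mathbb E_\pi g^2\ge2\gamma$ and $\mathbb E_\pi(g-g_z)^2\le\|f_z\|_\Sigma^2$. Hence $\mathbb E_\pi\Psi\ge\gamma$.

Repeat the construction around $q=\lfloor L/(5W)\rfloor^2$ centers spaced $5W$ apart, choosing each sign separately, and let $F=\sum_i\Psi_i$. The regions involved are at distance at least $W$ from one another. Under $\pi'$, the $\Psi_i$ are independent and bounded by a constant, so $\operatorname{Var}_{\pi'}F\le Cq$.

Each $\nabla\Psi_i$ is a combination, with bounded coefficients, of the translates of $b$ and the $f_z$. Thus $\|\nabla\Psi_i\|_\Sigma\le C$. Gradients from different regions are $\Sigma$-orthogonal. The Poincaré inequality and $\Sigma_\delta\preceq\Sigma$ now give $\operatorname{Var}_\pi F\le Cq$.

By Chebyshev's inequality, the event $\{F>\gamma q/2\}$ has probability at least $1-C/q$ under $\pi$ and at most $C/q$ under $\pi'$. This proves the claim for $L\ge5W$. For smaller $L$ it is vacuous once $C$ is large. ■

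### B. The Optimal Conversion of a Solver

*Proposition 4:* Suppose that a GMRF on any graph has $n$ variables, condition number at most $\kappa$, and an $R$-round solver with $1\le R\le\sqrt\kappa$. For $0<\epsilon\le\frac12$, it has a sampler with total variation error at most $\epsilon$ that uses $O(\sqrt R\,\kappa^{1/4}\log(n\kappa/\epsilon))$ rounds.

The proof is in the Appendix. Apart from the logarithm, the bound is optimal for every $R$.

*Corollary 5:* For all large $\kappa$ and all $1\le R\le\sqrt\kappa$, some bounded-degree GMRF has condition number $O(\kappa)$ and an $O(R)$-round solver, but requires $\Omega(\sqrt R\,\kappa^{1/4})$ rounds for sampling with error $\frac12$.

*Proof:* Take the torus model with $N=\lceil\sqrt R\,\kappa^{1/4}\rceil\ge R$. Let $L$ be a large constant multiple of $N$, and let $\delta=R^2/N^2$. The condition number of $J+\delta I$ is $O(N^2/\delta)=O(\kappa)$, and Theorem 2 gives the lower bound. The matrix
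$$A=(\Sigma+\delta I)(J+\delta I)=(1+\delta^2)I+\delta(J+\Sigma)$$
has range one, commutes with $J$, and has its spectrum in $[1,12R^2]$. Choose $p$ of degree $O(R)$ with $|1-\lambda p(\lambda)|\le\frac12$ on this interval. Then $p(A)(\Sigma+\delta I)$ is an $O(R)$-round solver. ■

## V. Sampling With Non-Stationary Splittings

One tree iteration carries information across the entire graph, so Theorem 2 does not bound the number of iterations of (2). For that purpose we choose $D_1$ and $D_2$ differently.

*Theorem 6:* For infinitely many $n$, there is a model (5) with at most $C$ nonzeros per row and $\kappa=O(n^{12})$ that has the following properties.

a) Let $w\ge0$ and $t\le cn/(w+1)$. Consider any $t$ P-regular splittings in which the graph of each $J_{T_i}$ has tree-width at most $w$. Then
$$\|E_t\|_{J\to J}\ge1-Cn^{-1/2}.$$
From any deterministic starting point, $\mathbf x^{(t)}$ has total variation distance at least $1-Cn^{-1/6}$ from the target.

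b) Every matrix $F$, with any number of columns, that satisfies $n^{-2}\Sigma\preceq FF^T\preceq\Sigma$ has at least $cn^2$ nonzeros. The same holds with $J$ in place of $\Sigma$.

In a), the graph of $J_{T_i}$ need not be a subgraph of the model. The result covers trees, graphs with a feedback vertex set of size $w-1$, and the adaptive rule of [1], whose choices do not depend on the noise. Part b) excludes sparse factors of the kind assumed in [4], even very inaccurate ones.

The proof rests on three lemmas, which are proved in the Appendix.

*Lemma 7:* For infinitely many $m$, there are commuting skew-symmetric matrices $D_1,D_2\in\{0,\pm1\}^{m\times m}$ with at most $C$ nonzeros per row such that:

a) $\dim(\ker D_1\cap\ker D_2)\ge cm$.

b) If $a_1,a_2\in\mathbb R^m$ each have at most $s\le cm$ nonzeros, then some $\psi$ with at most $3s$ nonzeros satisfies $\|\psi\|_1\le3\|a_2\|_1$ and
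$$\|a_1-D_1\psi\|_1+\|a_2-D_2\psi\|_1\le4\|D_2a_1-D_1a_2\|_1.$$

*Lemma 8:* Build (5) from the matrices of Lemma 7. There is a constant $c_0>0$ such that every $f$ with at most $c_0n$ nonzeros and every unit vector $b\in\mathcal H$ satisfy
$$|b^Tf|\le\frac{Cn}{N}\|f\|_J.$$

*Lemma 9:* Let $J_T\succ0$ be an $n\times n$ matrix whose graph has tree-width at most $w$, and let $s\ge1$. Then $J_T^{-1}=M'+M''$ with $M',M''\succeq0$, where $M'$ is a sum of terms $ff^T$ in which $f$ has at most $s$ nonzeros, and $\operatorname{rank}M''\le(w+1)n/s$.

*Proof of Theorem 6:* Use Lemma 7 with $N=n^3$. Then $\kappa=O(N^4)=O(n^{12})$, and $\dim\mathcal H\ge c_1n$ for a constant $c_1>0$.

Suppose that $M'\preceq2\Sigma$ is a sum of terms $ff^T$, each $f$ having at most $c_0n$ nonzeros. By Lemma 8, every unit vector $b\in\mathcal H$ satisfies

$$b^TM'b\le Cn^{-4}\operatorname{tr}(JM')\le Cn^{-3}.\tag{6}$$

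For a), let $M_i=J_{T_i}^{-1}\prec2\Sigma$, and write $M_i=M_i'+M_i''$ by Lemma 9 with $s=c_0n$. The ranks of the $M_i''$ sum to at most $t(w+1)/c_0$, which is less than $c_1n$ if $c$ is small. Hence some unit vector $b\in\mathcal H$ is annihilated by every $M_i''$. Using $Jb=b$, $M_iJM_i\preceq2M_i$ and (6), we obtain
$$\|M_iJb\|_J^2\le2b^TM_ib=2b^TM_i'b\le Cn^{-3}.$$

Each $I-M_iJ$ is a contraction in the $J$-norm. By telescoping, the product of these $t\le n$ matrices, in any order, moves $b$ by at most $Cn^{-1/2}$ in that norm. Since $\|b\|_J=1$, the bound on $E_t$ follows.

The product in reverse order is $\Sigma E_t^TJ$. Therefore (3), with $\Sigma^{(0)}=0$, gives
$$\operatorname{Var}(b^T\mathbf x^{(t)})=1-\|\Sigma E_t^TJb\|_J^2\le Cn^{-1/2}.$$
Thus $b^T\mathbf x^{(t)}$ lies within $n^{-1/6}$ of its mean with probability at least $1-Cn^{-1/6}$. Under the target, $b^T\mathbf x$ is Gaussian with variance one, so that interval has probability at most $n^{-1/6}$. This proves a).

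For b), suppose that fewer than $c_1n$ columns of $F$ have more than $c_0n$ nonzeros. Choose a unit vector $b\in\mathcal H$ orthogonal to those columns. Then (6) gives $n^{-2}\le b^TFF^Tb\le Cn^{-3}$, which is false for large $n$. Hence $F$ has at least $c_0c_1n^2$ nonzeros. For a factor of $J$, apply this argument to $\eta F$. ■

The order $n/w$ is the largest possible for this class of splittings. Given any $J\succ0$ and $w\ge1$, divide a $J$-orthonormal basis into $\lceil n/w\rceil$ matrices $V_i$ with at most $w$ columns each. The product of the matrices $I-V_iV_i^TJ$ is zero.

Choose rows of $V_i$ that form an invertible submatrix, and let $J_{T_i}^{-1}$ be $V_iV_i^T$ with $\epsilon$ added to the diagonal in all other rows. Under this covariance, the other variables are independent given the chosen ones, so the tree-width is at most $w$. The splittings are P-regular for small $\epsilon$, and their error matrix tends to zero with $\epsilon$. A model solved in two iterations can therefore be as hard for (2) as any model of its size.

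## VI. Sampling With a Solver as a Subroutine

We now drop all restrictions of locality and sparsity. The matrix $J$ is unknown, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. A *call* with a vector $v$ returns both $Jv$ and $J^{-1}v$. The sampler may be randomized, adaptive and nonlinear.

*Theorem 10:* Let $n$ be large and $16\le\kappa\le n$. The number of calls necessary and sufficient to sample from $\mathcal N^{-1}(0,J)$ with total variation error at most $\frac12$, for every such $J$, is $\Theta(\kappa^{1/4}\log n)$.

The next lemma adapts the reduction to Krylov methods in [11] to the presence of the inverse; see also [13].

*Lemma 11:* Let $J=O^TAO$, where $A\succ0$ is fixed and $O$ is a uniformly random orthogonal matrix. Let $\mathbf x$ be the output after $t$ calls. There is a coupling with independent standard Gaussian vectors $\xi_1,\dots,\xi_{t+1}$ under which
$$O\mathbf x\in\operatorname{span}\{A^i\xi_j:|i|\le t,\ 1\le j\le t+1\}.$$

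*Proof of Theorem 10:* For the upper bound, follow the proof of Proposition 4 with $M=J^{-1}$ and $R=1$. The resulting matrix $F$ is a Laurent polynomial in $J$ of degree $O(\kappa^{1/4}\log n)$, with coefficients that depend only on $\kappa$ and $n$.

For the lower bound, we may assume $t\le\kappa^{1/4}\log n$. Put $d=2t+1$, $\bar y=\kappa^{1/2}+\kappa^{-1/2}$ and $\epsilon=n^{-1/5}$. Map the points $\cos(j\pi/d)$ affinely to points $y_j\in[2,\bar y]$, and write $y_j=\lambda_j+\lambda_j^{-1}$. Let $A$ be diagonal, with a block of size $\nu=\lfloor n/(2d+2)\rfloor$ for each $\lambda_j$ and another for each $\lambda_j^{-1}$. Any remaining diagonal entries equal one.

By Lemma 11, $O\mathbf x=\sum_ip_i(A)\xi_i$ for random real Laurent polynomials $p_i$ of degree at most $t$. Consider two events.

1. In every block, the squared singular values of the corresponding rows of $[\xi_1,\dots,\xi_{t+1}]$ lie in $\nu[1-\epsilon,1+\epsilon]$.
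2. In every block, with eigenvalue $\lambda$, the squared norm of that part of $O\mathbf x$ lies in $(\nu/\lambda)[1-\epsilon,1+\epsilon]$.

We have $t\le n^{1/4}\log n$ and $\nu\ge cn^{3/4}/\log n$. The singular value bound with $u=n^{1/8}$ shows that the first event has probability $1-o(1)$. It shows the same for the second event when $\mathbf x$ is an exact sample. For our sampler, the second event therefore has probability at least $\frac12-o(1)$, so the two events can occur together.

Fix such an outcome, and let $q(\lambda)=\lambda\sum_ip_i(\lambda)^2$. Then $|q(\lambda_j^{\pm1})-1|\le3\epsilon$ for all $j$. There is a polynomial $P$ of degree at most $d$ with
$$P(\lambda+\lambda^{-1})=\tfrac12\big(q(\lambda)+q(\lambda^{-1})\big).$$
It satisfies $|P(y_j)-1|\le3\epsilon$, whereas $P(-2)=q(-1)\le0$. The Chebyshev bound applied to $P-1$ gives
$$1\le3\epsilon\exp\big(4d/\sqrt{\bar y-2}\big).$$
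Since $\sqrt{\bar y-2}=\kappa^{1/4}-\kappa^{-1/4}\ge\frac34\kappa^{1/4}$, we conclude that $t\ge c\kappa^{1/4}\log n$. ■

## VII. Conclusion

The equality of solver and sampler rates for stationary graphical splittings already fails for splittings of period two. We have determined the worst-case loss in tractable-graph iterations and in solver calls up to constants, and in communication rounds up to a logarithm.

Each lower bound concerns its own measure of cost, and none bounds the arithmetic of an unrestricted algorithm. The torus model, for example, can be sampled with the fast Fourier transform. Whether a fast solver always implies a fast sampler in that unrestricted sense remains open.

## Appendix A

*Proof of Lemma 3:* Use integer coordinates around the origin. Let $e=(1,0)^T$ and $\phi(v)=\max(0,1-\|v\|_\infty/W)$. Set $b=(\phi e;0)$. We normalize all vectors at the end.

We have $\|b\|^2\ge cW^2$ and $\|D_j\phi\|^2\le C$. For large $k$, equation (5) gives
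$$b^TJb=b^T\Sigma b\le\|b\|^2+CN^2\le2\|b\|^2.$$
For $z\in\ell\mathbb Z^2$ with $\|z\|_\infty\le W+2\ell$, let $Q_z=z+\{0,\dots,\ell-1\}^2$. These boxes cover the required neighborhood, and their number is at most $CW^2/\ell^2\le Ck^4$.

Fix $z$ and put $x_j=(v_j-z_j)/N$. On polynomials of degree at most two, $ND_j$ acts exactly as $\partial/\partial x_j$. Near $z$, define
$$\psi_1=\tfrac12(x_1\sigma_1-x_2\sigma_2)e,\qquad\psi_2=\tfrac18\big(x_2^2-x_1^2+2x_1x_2\sigma_1\sigma_2\big)e.$$
Differentiation gives $G\psi_1=e$, $S\psi_1=0$, $G\psi_2=0$ and $S\psi_2=-\psi_1$. Thus $\psi=\psi_1+\psi_2$ satisfies

$$\eta B\psi+(0;\psi_2)=(e;0).\tag{7}$$

Let $\chi(v)$ be $4-\|v-z\|_\infty/\ell$ clipped to $[0,1]$, and define
$$f_z=\phi(z)\,\eta B(\chi\psi)+\rho_z,\qquad\rho_z=\big(\chi(\phi-\phi(z))e;\ \phi(z)\chi\psi_2\big).$$
Since $\chi=1$ within distance $3\ell$ of $z$, equation (7) gives $f_z=b$ within distance $2\ell$ of $z$. This proves b). The support of $f_z$ lies within distance $W+6\ell\le2W$ of the origin, which completes a).

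By Proposition 1, $(\eta B)^T\Sigma(\eta B)=B^TJB=I$. The first term of $f_z$ therefore has squared $\Sigma$-norm at most $\|\chi\psi\|^2\le C\ell^2/k^2$.

Within distance $5\ell$ of $z$, we have $|\phi-\phi(z)|\le C\ell/W$ and $\|\psi_2\|\le C\ell^2/N^2$ at each site. Between adjacent sites there, $\chi$, $\phi$ and $\psi_2$ change by at most $1/\ell$, $1/W$ and $C\ell/N^2$, respectively. Hence all entries of $\rho_z$ and $ND_j\rho_z$ are $O(1/k)$, and only $O(\ell^2)$ of them are nonzero. Since $\Sigma\preceq J+\Sigma$, Proposition 1a) gives
$$\|\rho_z\|_\Sigma^2\le2\|\rho_z\|^2+4\sum_j\|ND_j\rho_z\|^2\le C\ell^2/k^2.$$
Summing over $z$ yields $\sum_z\|f_z\|_\Sigma^2\le CW^2/k^2\le C\|b\|^2/k^2$. Dividing all vectors by $\|b\|$ proves c). ■

*Proof of Proposition 4:* Rescale so that the spectrum of $J$ lies in $[1,\kappa]$. The symmetric part $\bar M$ of the solver satisfies $\frac12\Sigma\preceq\bar M\preceq\frac32\Sigma$. Put $\lambda_*=\sqrt\kappa/R\ge1$ and $\epsilon'=\epsilon/(3\sqrt{n\kappa})$. For each $\lambda\ge0$ we construct $M_\lambda$ with
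$$(1-\epsilon')(J+\lambda I)^{-1}\preceq M_\lambda\preceq(1+\epsilon')(J+\lambda I)^{-1}.$$

If $\lambda\ge\lambda_*$, the condition number of $J+\lambda I$ is at most $1+R\sqrt\kappa$. Take for $M_\lambda$ the Chebyshev approximation of its inverse.

If $\lambda<\lambda_*$, the spectrum of $\bar M(J+\lambda I)$ lies in $[\frac12,3\lambda_*]$. Take $M_\lambda=p(\bar M(J+\lambda I))\bar M$, where $p$ is the Chebyshev approximation of the reciprocal on that interval. Its degree is $O(\sqrt{\lambda_*}\log(1/\epsilon'))$.

In both cases the range is $O(\sqrt R\,\kappa^{1/4}\log(1/\epsilon'))$. The same is true of
$$F=\frac2\pi\int_0^\infty M_{s^2}\,ds.$$
The corresponding integral of exact inverses is $J^{-1/2}$, so $\|F-J^{-1/2}\|\le\epsilon'$. It follows that $\|J^{1/2}FF^TJ^{1/2}-I\|_F\le\epsilon$. For a standard Gaussian vector $\xi$, the Kullback–Leibler divergence of $F\xi$ from the target is then at most $\epsilon^2/2$. Pinsker's inequality completes the proof. ■

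*Proof of Lemma 7:* We use the following theorem, conjectured in [20, Conjecture 10] and proved in [21, Theorem 2.2 and Appendix A]; see also [22, Section 5.3].

*There are finite groups $\Gamma_i$ of unbounded size with this property. For every $\epsilon>0$ and every open interval in $(0,1)$, there are two degrees with ratio in that interval such that, for all large $i$, some biregular bipartite graph with these degrees has $\Theta(|\Gamma_i|)$ vertices, admits a free side-preserving action of $\Gamma_i$, and expands as follows. Every set $U$ on one side, of size at most a fixed constant times $|\Gamma_i|$, has at least $(1-\epsilon)d|U|$ neighbors, where $d$ is the degree on that side.*

*Step 1: The matrices.* Take the degree ratios close to one, and merge any parallel edges. For a common group $\Gamma$, we obtain graphs $X_1,X_2$ with degrees at most $d_1,d_2$ and expansion factors $(1-\epsilon_j)d_j$ for all small sets. We choose $X_1$ first, so that
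$$\epsilon_1=1/100,\qquad\epsilon_2=1/(200d_1).$$
In each graph, the sizes of the two sides differ by $\Omega(|\Gamma|)$.

Let $V=(V(X_1)\times V(X_2))/\Gamma$ be the balanced product [19], of size $m=\Theta(|\Gamma|)$. Moving in coordinate $j$ defines an adjacency matrix $P_j$ on $V$, with neighborhoods $\mathsf N_j$. The matrices $P_1$ and $P_2$ commute. Because the actions are free, the graph of $P_j$ is a disjoint union of copies of $X_j$. Hence, for some integer $s_0\ge cm$,

$$|\mathsf N_j(U)|\ge(1-\epsilon_j)d_j|U|\quad\text{whenever }|U|\le s_0.\tag{8}$$

Let $Z_j$ be diagonal, with entries $\pm1$ according to the side of coordinate $j$. It anticommutes with $P_j$ and commutes with the other adjacency matrix. The matrices $D_j=Z_jP_j$ therefore commute and are skew-symmetric.

The matrix $Z_1Z_2$ maps the joint eigenspace of $(P_1,P_2)$ with eigenvalues $(\lambda_1,\lambda_2)$ to the one with eigenvalues $(-\lambda_1,-\lambda_2)$. Only the common kernel contributes to its trace. The dimension of that kernel is thus at least $|\operatorname{tr}Z_1Z_2|$. This equals the product of the two differences of side sizes divided by $|\Gamma|$, which proves a).

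It suffices to prove b) with $P_j$ in place of $D_j$, since we can then apply it to $Z_1a_1$ and $Z_2a_2$. Assume $8d_1s<s_0$.

*Step 2: Dominant neighbors.* This step follows [23]. Let $a$ have at most $s_0$ nonzeros. Let $a^{[j]}(v)$ be the value of $a$ at a $j$-neighbor of $v$ where $|a|$ is largest. Integrating (8) over the level sets of $|a|$ gives the first inequality in

$$\|a^{[j]}\|_1\ge(1-\epsilon_j)d_j\|a\|_1,\qquad\|P_ja-a^{[j]}\|_1\le\epsilon_jd_j\|a\|_1.\tag{9}$$

The second follows from the entrywise bound $|P_ja-a^{[j]}|\le P_j|a|-|a^{[j]}|$.

*Step 3: An overlap bound.* Let $U_1,U_2\subseteq V$ with $2|U_2|<s_0$. Suppose that every entry of $q=P_2\mathbf 1_{U_2}$ is at most $d_2/2$. We claim that

$$|\mathsf N_2(U_1)\cap\mathsf N_1(U_2)|\le0.51\,d_2|U_1|+0.02\,d_1|U_2|.\tag{10}$$

Call $v$ heavy if $q(v)>2\epsilon_2d_2$. For any set $U$ of at most $s_0$ heavy vertices, (8) gives
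$$\sum_{v\in U}q(v)\le|U_2|+\epsilon_2d_2|U|\le|U_2|+\tfrac12\sum_{v\in U}q(v).$$
Since $q$ is integer-valued, $|U|\le\sum_{v\in U}q(v)\le2|U_2|<s_0$. Hence there are fewer than $s_0$ heavy vertices, and the restriction $q_H$ of $q$ to them has $\|q_H\|_1\le2|U_2|$.

The left side of (10) is at most $\langle P_2\mathbf 1_{U_1},P_1\mathbf 1_{U_2}\rangle=\langle\mathbf 1_{U_1},P_1q\rangle$. The part $q-q_H$ contributes at most $2\epsilon_2d_2d_1|U_1|=0.01d_2|U_1|$. By (9), the part $q_H$ contributes at most $\frac12d_2|U_1|+2\epsilon_1d_1|U_2|$. This proves (10).

*Step 4: Choice of $\psi$.* We use a standard closure argument. Start with $U=\emptyset$. While some $v\notin U$ has more than $d_2/2$ of its $2$-neighbors in $\operatorname{supp}a_2\cup\mathsf N_2(U)$, add $v$ to $U$. This union always has size at most $s+d_2|U|/2$. By (8), the process stops with $|U|\le3s/d_2$.

Choose $\psi$ supported on $U$ to minimize $\|a_2-P_2\psi\|_1$. Then $\|P_2\psi\|_1\le2\|a_2\|_1$, so (9) gives $\|\psi\|_1\le3\|a_2\|_1$. Put $r_j=a_j-P_j\psi$. Each $r_j$ has at most $4d_1s<s_0/2$ nonzeros.

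Every vertex has at most $d_2/2$ $2$-neighbors at which $r_2>0$. Outside $U$, this follows from the stopping rule. At a vertex of $U$, a violation would let us reduce $\|r_2\|_1$ by slightly increasing $\psi$ there. The same holds for $r_2<0$.

*Step 5: The estimate.* Put $\alpha=r_1^{[2]}$, $\beta=r_2^{[1]}$, $m_1=d_2\|r_1\|_1$ and $m_2=d_1\|r_2\|_1$. Entry by entry, one verifies that
$$\|\alpha-\beta\|_1=\|\alpha\|_1+\|\beta\|_1-2\sum_\pm\int_0^\infty\big|\{\pm\alpha>u\}\cap\{\pm\beta>u\}\big|\,du.$$
By Step 4, inequality (10) applies to the sets $U_j=\{\pm r_j>u\}$. The sum of the two integrals is therefore at most $0.51m_1+0.02m_2$.

Let $\rho=\|P_2a_1-P_1a_2\|_1=\|P_2r_1-P_1r_2\|_1$. By (9),
$$\rho\ge0.98(m_1+m_2)-1.02m_1-0.04m_2=0.94m_2-0.04m_1.$$
The triangle inequality and (9) also give $\rho\ge0.98m_1-m_2$. Adding this to twice the previous bound yields $3\rho\ge0.88(m_1+m_2)$. Hence $\|r_1\|_1+\|r_2\|_1\le4\rho$. ■

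*Proof of Lemma 8:* Let $B_0=(G;S)/N$, so that $B=NB_0+(0;I)$. For $f=(u;v)$, put
$$a_1=\tfrac12\sigma_1(v+u),\qquad a_2=\tfrac12\sigma_2(v-u).$$
This change of variables is a multiple of an isometry. It sends $B_0\psi$ to $(D_1\psi,D_2\psi)$, and
$$B_0^T\eta f=2\sigma_2\sigma_1(D_2a_1-D_1a_2).$$
Apply Lemma 7b) to each of the two components. For every $f$ with at most $cn$ nonzeros, we obtain $\psi$ with $|\operatorname{supp}\psi|\le C|\operatorname{supp}f|$ and

$$\|\psi\|\le C\sqrt n\,\|f\|,\qquad\|f-B_0\psi\|\le C\sqrt n\,\|B_0^T\eta f\|.\tag{11}$$

By Proposition 1c), $\|B^T\eta f\|=\|B^TJf\|\le\|f\|_J$. Since $B^T\eta f=NB_0^T\eta f-v$, every $f$ satisfies

$$\|B_0^T\eta f\|\le(\|f\|_J+\|f\|)/N.\tag{12}$$

Now let $f$ be as in the lemma, with $\|f\|_J=1$. Then $\|f\|\le\|\Sigma\|^{1/2}\le CN$. Inequalities (11) and (12) give $\|\psi\|\le C\sqrt n\,N$ and $\|f-B_0\psi\|\le C\sqrt n$. Define
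$$f'=f-B\psi/N=(f-B_0\psi)-(0;\psi)/N.$$
The second expression shows that $\|f'\|\le C\sqrt n$. The first, together with $B^TJB=I$, shows that $\|f'\|_J\le C\sqrt n$.

If $c_0$ is small, $f'$ is still sparse enough for (11). A second application of (11) and (12) gives $\psi'$ with $\|f'-B_0\psi'\|\le Cn/N$. Every $b\in\mathcal H$ is orthogonal to the columns of both $B$ and $B_0$. Hence $b^Tf=b^T(f'-B_0\psi')$, and the lemma follows. ■

*Proof of Lemma 9:* Root a tree decomposition with bags of size at most $w+1$. While more than $s$ vertices remain, choose a lowest bag whose subtree contains more than $s$ remaining vertices. Move the remaining vertices of that bag into a set $U$, and set aside the rest of the subtree. There are at most $n/s$ steps, so $|U|\le(w+1)n/s$. Every component left after deleting $U$ has at most $s$ vertices.

For $\mathbf y\sim\mathcal N(0,J_T^{-1})$, let $M'$ be the conditional covariance given $\mathbf y_U$, and let $M''$ be the covariance of the conditional mean. Their sum is $J_T^{-1}$, and $\operatorname{rank}M''\le|U|$. By the Markov property, $M'$ is block diagonal over the components. Factoring each block proves the claim. ■

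*Proof of Lemma 11:* We reveal $O$ only as it is needed. At each stage it is known on a subspace with image $\mathcal W$. Conditionally on everything revealed, it is uniform among the orthogonal extensions of this partial map.

At call $j$, with vector $v$, first reveal $Ov$. If $v$ has a component orthogonal to the known subspace, the image of that component has a uniform direction in $\mathcal W^\perp$. Generate this direction by projecting a fresh Gaussian vector $\xi_j$ onto $\mathcal W^\perp$. Then $Ov\in\mathcal W+\operatorname{span}\xi_j$.

Next reveal the preimages of $AOv$ and $A^{-1}Ov$, using separate randomness. These preimages are the two answers, and this step adds only $A^{\pm1}Ov$ to $\mathcal W$. By induction, after $j$ calls,
$$\mathcal W\subseteq\operatorname{span}\{A^i\xi_l:|i|\le j,\ l\le j\}.$$
Finally, reveal $O\mathbf x$ in the same way, using $\xi_{t+1}$. ■

## References

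[1] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling from Gaussian Markov random fields using stationary and non-stationary subgraph perturbations," *IEEE Trans. Signal Process.*, vol. 63, no. 3, 2015.

[2] J. Goodman and A. D. Sokal, "Multigrid Monte Carlo method. Conceptual foundations," *Phys. Rev. D*, vol. 40, 1989.

[3] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, vol. 23, 2017.

[4] G. Papandreou and A. L. Yuille, "Gaussian sampling by local perturbations," in *Proc. NIPS*, 2010.

[5] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Scalable parallel factorizations of SDD matrices and efficient sampling for Gaussian graphical models," arXiv:1410.5392, 2014.

[6] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Embedded trees: Estimation of Gaussian processes on graphs with cycles," *IEEE Trans. Signal Process.*, vol. 52, no. 11, 2004.

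[7] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky, "Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 5, 2008.

[8] W. Feng, Y. Sun, and Y. Yin, "What can be sampled locally?" arXiv:1702.00142, 2017.

[9] W. Feng and Y. Yin, "On local distributed sampling and counting," in *Proc. PODC*, 2018.

[10] A. E. Holroyd and T. M. Liggett, "Finitely dependent coloring," *Forum Math. Pi*, vol. 4, 2016.

[11] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[12] H. Zhou and T. Suzuki, "On complexity of Gaussian sampling," arXiv:2610.20492, 2026.

[13] E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849, 2026.

[14] N. Hale, N. J. Higham, and L. N. Trefethen, "Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals," *SIAM J. Numer. Anal.*, vol. 46, 2008.

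[15] J. Liu, "Smoothed score queries and the complexity of sampling," arXiv:2605.27769, 2026.

[16] V. Druskin and L. Knizhnerman, "Extended Krylov subspaces: Approximation of the matrix square root and related functions," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[17] S. Parimala, "Failure of a quadratic analogue of Serre's conjecture," *Amer. J. Math.*, vol. 100, 1978.

[18] M. F. Atiyah, V. G. Drinfeld, N. J. Hitchin, and Yu. I. Manin, "Construction of instantons," *Phys. Lett. A*, vol. 65, 1978.

[19] N. P. Breuckmann and J. N. Eberhardt, "Balanced product quantum codes," arXiv:2012.09271, 2020.

[20] T.-C. Lin and M.-H. Hsieh, "Good quantum LDPC codes with linear time decoder from lossless expanders," arXiv:2203.03581, 2022.

[21] J.-T. Hsieh, A. Lubotzky, S. Mohanty, A. Reiner, and R. Y. Zhang, "Explicit lossless vertex expanders," arXiv:2504.15087, 2025.

[22] Y. Aharon-Holzman, M. Ilan, A. Reiner, and A. Ta-Shma, "Full-rank constructions of explicit lossless expanders and good small-set qLTCs," arXiv:2611.02963, 2026.

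[23] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[25] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[26] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
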